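\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\stitle}[1]{\vspace*{.3em}\noindent{\bf #1}}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\epsilon}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Graph Laplacians with Rough Densities:\\
Sharp H\"older Exponents for the Diffusion Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit theorems for non-symmetric graph Laplacians assume a differentiable
sampling density, and the limit found by Ting, Huang and Jordan contains its
gradient. We determine how much H\"older regularity is needed. Under their
bandwidth condition, the random walk converges to the predicted diffusion for
general location-dependent kernels when the H\"older exponent exceeds $1/2$,
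for the directed kNN graph when it exceeds $1/3$, and for symmetric kernels
when it is positive. The first two thresholds are sharp in every dimension
and for every base kernel: at $1/2$ and $1/3$ respectively, the walk can
acquire an additional drift.
\end{abstract}

\section{Introduction}

Many methods for clustering, embedding and ranking data are built on a random
walk on a neighborhood graph. What such a method computes on a large sample
depends on the diffusion that this walk approximates.

For smooth kernels the diffusion was identified in \cite{BN,CL,HAL}. Ting,
Huang and Jordan \cite[Theorem 3]{THJ} extended the theory to kernels of
bounded variation with random, location-dependent bandwidths and weights,
and in particular to $k$-nearest-neighbor (kNN) graphs. They assume a $C^2$
density $p$ and first-order expansions of the bandwidth and the weight.
Rates were later obtained for undirected kNN graphs by Calder and Garc\'ia
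Trillos \cite{CGT}, for self-tuned kernels by Cheng, Tan and Wu \cite{CTW},
for directed kNN graphs by Gu\'erin, Nguyen and Tran \cite{GNT}, and for
PageRank by Yuan, Calder and Osting \cite{YCO}. All of these use at least two
derivatives of $p$. Hashimoto, Sun and Jaakkola \cite{HSJ} treat directed
graphs on Euclidean domains with a differentiable density. For
\emph{symmetric} graphs, variational methods give convergence in integral
norms when $p$ is only continuous \cite{GTS,GT}. Those methods do not apply
to directed graphs, for which we know of no result below differentiability.

The difficulty is that if $p$ is H\"older of exponent $\alpha<1$ and the
bandwidth is $h$, the rescaled drift of the walk can be as large as
$h^{\alpha-1}$. A limit can then arise only through cancellation. We show
that the necessary cancellation takes place for
\begin{itemize}
\item general kernels of the type in \cite{THJ}, when $\alpha>1/2$;
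\item the directed kNN graph, when $\alpha>1/3$;
\item symmetric kernels, when $\alpha>0$.
\end{itemize}
The convergence is almost sure and uniform over the sample, and the bandwidth
condition is that of \cite{THJ}. Test functions have to be corrected by a
uniformly vanishing amount. This form of convergence is equivalent to uniform
convergence of the transition semigroups, and in the setting of \cite{THJ} no
correction is needed. We also show that the first two statements fail at
$\alpha=1/2$ and $\alpha=1/3$.

Several ideas come from earlier work. We use the mixtures of indicator
kernels and the deterministic envelopes of \cite{THJ}, and the method of
perturbed test functions \cite{PSV}. The exponents $1/2$ and $1/3$ also occur
for differential equations with distributional drift \cite{FIR,DD}. In those
works they concern the existence of the diffusion, whereas our diffusion
exists for all $\alpha>0$. The cubic error in the kNN case resembles the
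energy flux in Onsager's problem \cite{CET}. The counterexample at $1/2$ uses
the ratchet mechanism of B\"uttiker \cite{Bu}.

\section{The Framework}

\subsection{Differential geometry}

Let $\M\subset\R^b$ be a smooth, compact, connected $m$-dimensional manifold
without boundary, with geodesic distance $d$. For nearby points
$\|y-x\|=d(1+O(d^2))$. The volume element in normal coordinates $v$ is
$(1+O(|v|^2))\,dv$. We write $\int_{[x,y]}X$ for the line integral of a
vector field along the short geodesic, and $V_m$ for the volume of the unit
ball of $\R^m$.

Let $\Phi(x,y)$ be supported where $d(x,y)=O(h)$, and let $\zeta$ be
Lipschitz. Since the geodesic flow preserves $dz\,dv$,
\begin{equation}\label{current}
\begin{gathered}
\iint\Phi(x,y)(\zeta(y)-\zeta(x))\,dx\,dy=\int M\cdot\nabla\zeta,\\
M(z)=\int_0^1\!\!\int_{T_z\M}v\,
\Phi\big(\exp_z(-tv),\exp_z((1-t)v)\big)(1+O(h^2))\,dv\,dt .
\end{gathered}
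\end{equation}
With absolute values throughout, the same formula gives an upper bound.

\subsection{Weighted Laplace--Beltrami operator with rough weight}

Fix $0<\alpha<1$. For positive $q,\gamma\in C^\alpha(\M)$ and a continuous
vector field $\mu$, define
\begin{equation}\label{A}
Af=\frac{\gamma^2}{2q}\dv(q\nabla f)+\gamma^2\mu\cdot\nabla f
\end{equation}
on $\mathcal D=\{f\in C^{1,\alpha}:\dv(q\nabla f)\in C(\M)\}$.
We use two standard facts \cite[Chapter 8]{GiT}.
\begin{itemize}
\item[(E1)] For $0<\beta\le\alpha$, the mean-zero solution of
$\dv(q\nabla\phi)=\dv M$ satisfies
$\|\phi\|_{C^{1,\beta}}\le C\|M\|_{C^\beta}$.
\item[(E2)] For $a>0$ and $F\in C(\M)$, the equation $(a-A)f=F$ has a unique
solution in $\mathcal D$, and $\min F\le af\le\max F$.
\end{itemize}
For smooth $\phi$, approximate $q\nabla\phi$ in $C^{\alpha/2}$ by smooth
fields and apply (E1). This shows that $\mathcal D$ is dense in $C(\M)$.
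By the Hille--Yosida theorem, $A$ generates a Feller semigroup.

The first and second derivatives of the Green function of $\Delta$ are
$O(d^{1-m})$ and $O(d^{-m})$. Hence, if $\Delta\phi=F=\dv M$ and $h<1/2$,
\begin{equation}\label{green}
\begin{aligned}
\|\nabla\phi\|_\infty&\le C\log(1/h)\|M\|_\infty+Ch\|F\|_\infty,\\
\|\nabla\phi(x)-\nabla\phi(y)\|&\le Cd\log(2+1/d)\|F\|_\infty,
\qquad d=d(x,y).
\end{aligned}
\end{equation}
For the first bound, split the Green function at distance $h$ and integrate
the outer part by parts. The second is the usual log-Lipschitz estimate.

\subsection{Characterizations of the limit}

Let $\|\cdot\|_n$ be the maximum norm over the sample $x_1,\dots,x_n$. For
Markov generators $A_n$ on the sample, write $A_n\rightsquigarrow A$ if for
every $f\in\mathcal D$ there are $f_n$ with
\begin{equation}\label{ext}
\|f_n-f\|_n+\|A_nf_n-Af\|_n\to0 .
\end{equation}
By the Trotter--Kurtz theorem \cite[Theorem 1.6.1]{EK}, it suffices to check
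this on a core, and it is equivalent to
\[
\sup_{t\le t_0}\|e^{tA_n}F-e^{tA}F\|_n\to0
\qquad\text{for all }F\in C(\M),\ t_0>0 .
\]
Since $(1-A_n)^{-1}$ is a contraction, it also implies
$\|(1-A_n)^{-1}F-(1-A)^{-1}F\|_n\to0$.

\subsection{Assumptions}

\stitle{Sample.} The points are i.i.d.\ with a positive density
$p\in C^\alpha(\M)$. The scale $h=h_n$ satisfies $h\to0$ and
$nh^{m+2}/\log n\to\infty$. Put
\[
\eps=h^\alpha,\qquad \Lambda=\log(1/h),\qquad g=\log p .
\]
Constants in $\lesssim$ and $O(\cdot)$ are uniform in $n$ and over $\M$.

\stitle{Kernel.} The base kernel $K_0\ge0$ has bounded variation, compact
support and positive integral. Set $K(s)=K_0(|s|)$ for $s\in\R^m$. Multiply
$K_0$ by a constant so that $\int K(s)ss^Tds=2I$, and let $Z=\frac12\int K$.
As in \cite{THJ}, the edge weights and the rescaled random walk Laplacian
$A_n=-Zh^{-2}L_{rw}$ are
\begin{gather*}
K_n(x,y)=w^{(n)}_x(y)K_0\Big(\frac{\|y-x\|}{h\,r_x^{(n)}(y)}\Big),\\
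A_nf(x)=\frac Z{h^2}\,
\frac{\sum_iK_n(x,x_i)(f(x_i)-f(x))}{\sum_iK_n(x,x_i)} .
\end{gather*}

\stitle{Bandwidths and weights.} The functions $r^{(n)},w^{(n)}$ may depend
on the sample in any way. We assume that there are deterministic Borel
functions $\bar r,\bar w$, depending on $n$, and numbers $\eta_n\to0$ such
that, eventually almost surely,
\[
|r^{(n)}_x(y)-\bar r_x(y)|+|w^{(n)}_x(y)-\bar w_x(y)|\le\eta_nh
\]
at sample points $x,y$. We also assume that $\bar r_x(\cdot)$ has Lipschitz
constant $O(\eps/h)$. All bandwidth functions are uniformly bounded, and
conditions on pairs are imposed only for $d(x,y)\le Lh$, where $L$ is so
large that the kernels vanish for $d\ge Lh/2$. We consider three cases.

\stitle{(G) General kernels.} With $v=\exp_x^{-1}y$,
\begin{align*}
\bar r_x(y)&=\gamma_n(x)\big\{1+U_n(y)-U_n(x)+\dot r_x\cdot v
+\kappa_x|u_x\cdot v|\big\},\\
\bar w_x(y)&=1+W(y)-W(x)+\dot w_x\cdot v .
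\end{align*}
Here $\gamma_n=\gamma+O(\eps)$ and $U_n=U+O(\eps)$, where
$\gamma,U,W\in C^\alpha$, $\gamma>0$, and $U_n$ has Lipschitz constant
$O(\eps/h)$. The fields $\dot r,\dot w$ are continuous and $\kappa,u$ are
bounded. The normalization $\bar w_x(x)=1$ is harmless, because a factor
depending only on $x$ cancels in $A_n$. Set
\[
q=p^2e^{2W+2(m+2)U},\qquad \mu=\dot w+(m+2)\dot r .
\]
The expansions assumed in \cite{THJ} correspond to $U_n=W=0$ and
$\eta_n=O(h)$.

\stitle{(D) Directed kNN kernels.} Here $\bar w=1$ and
$\bar r_x(y)=R(x)/h$, where
\begin{equation}\label{R}
\int_{d(x,y)\le R(x)}p(y)\,dy=V_mh^m .
\end{equation}
Set $\gamma=p^{-1/m}$, $q=p^2$ and $\mu=0$.

\stitle{(S) Symmetric kernels.} Here $\bar r,\bar w$ are symmetric in
$(x,y)$, with $\bar r_x(y)=\gamma(x)+O(\eps)$ and
$\bar w_x(y)=\omega(x)+O(\eps)$ for positive $\gamma,\omega\in C^\alpha$.
Set $q=p^2\omega\gamma^{m+2}$ and $\mu=0$.

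\subsection{Main Theorem}

\begin{theorem}\label{main}
Assume {\rm(G)} with $\alpha>1/2$, or {\rm(D)} with $\alpha>1/3$, or
{\rm(S)} with $\alpha>0$. Then $A_n\rightsquigarrow A$ almost surely, with
$A$ given by \eqref{A}. Moreover:
\begin{itemize}
\item[\rm(i)] Let $j=2$ in case {\rm(G)} and $j=3$ in case {\rm(D)}. If
$f\in\mathcal D$ and $\dv(q\nabla f)\in C^\alpha$, there are deterministic
$f_n$ for which the left side of \eqref{ext} is almost surely
\[
O\Big(h^{j\alpha-1}\log(1/h)+h^\alpha+\eta_n
+\sqrt{\log n/(nh^{m+2})}\Big).
\]
\item[\rm(ii)] In case {\rm(G)} with $U_n=W=0$, $p\in C^1$ and $f\in C^2$,
one may take $f_n=f$.
\end{itemize}
\end{theorem}

Part (ii) recovers the main theorem of \cite{THJ} on closed manifolds. The
next result shows that the thresholds cannot be lowered.

\begin{theorem}\label{sharp}
Let $\M=(\R/2\pi\mathbb Z)^m$, embedded as a product of circles. For every
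$m\ge1$ and every $K_0$ and $(h_n)$ as above, there are
\begin{itemize}
\item[\rm(a)] positive $p,\gamma\in C^{1/2}$, used in case {\rm(G)} with
$r_x^{(n)}(y)=\gamma(x)$ and $w^{(n)}=1$;
\item[\rm(b)] a positive density $p\in C^{1/3}$, used in case {\rm(D)},
\end{itemize}
for which $A_n\rightsquigarrow A$ fails almost surely. In each case there are
$f\in\mathcal D$ with $\partial_1f\not\equiv0$, a continuous $\mu_*>0$, and a
subsequence along which $f_n\to f$ and $A_nf_n\to Af+\mu_*\partial_1f$ for
suitable $f_n$.
\end{theorem}

We first state four lemmas, whose proofs are in the appendix, and deduce
Theorem~\ref{main}. Theorem~\ref{sharp} is proved in
Section~\ref{sec:counter}.

\subsection{Reduction to local averages}

Let $\bar K(x,y)=\bar w_x(y)K_0\big(d(x,y)/(h\bar r_x(y))\big)$, and put
\begin{gather*}
\bar A_hu(x)=\frac Z{h^2}\,
\frac{\int\bar K(x,y)(u(y)-u(x))p(y)\,dy}{\int\bar K(x,y)p(y)\,dy},\\
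[u]=\sup_{d(x,y)\le Lh}|u(y)-u(x)|/h .
\end{gather*}

\begin{lemma}[Sampling]\label{sampling}
If $u_n$ are deterministic Borel functions with $[u_n]\lesssim1$, then almost
surely
$\|A_nu_n-\bar A_hu_n\|_n=O\big(\eta_n+h+\sqrt{\log n/(nh^{m+2})}\big)$.
\end{lemma}

\stitle{The reference radius.} Call a uniformly bounded function $F$
\emph{slow} if $|F(x)-F(y)|\lesssim\eps(1+d(x,y)/h)$. Every $C^\alpha$
function is slow. Mollifying a slow function at scale $h$ gives
$F^h=F+O(\eps)$ with $|\nabla F^h|\lesssim\eps/h$. Define $R$ by \eqref{R} in
case (D), and by $R=h\gamma^h$ otherwise. Then
\begin{equation}\label{Rlip}
R=h(\gamma+O(\eps)),\qquad|\nabla R|\lesssim\eps .
\end{equation}
In case (D) this follows from the implicit function theorem. The derivative
of the mass of a ball in its radius is $\int_{\rm sphere}p\asymp h^{m-1}$.
Its gradient in the center is
$\int_{\rm sphere}p\,v/|v|=O(\eps h^{m-1})$, by symmetry. Put
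\[
K_R(x,y)=\frac{K_0(d(x,y)/R(x))}{R(x)^{m+2}},\qquad
\Delta_Ru(x)=\int K_R(x,y)(u(y)-u(x))\,dy .
\]
Because $K_0$ has bounded variation,
\begin{equation}\label{bv}
\int\sup_{|\rho|\le C\eps}\big|K(s/(1+\rho))-K(s)\big|\,ds\lesssim\eps .
\end{equation}

\stitle{Local averages.} Identify $T_x\M$ with $\R^m$ by a smooth local
orthonormal frame. For a signed measure $B$ on $\R^m$, set
\[
T_sx=\exp_x(R(x)s),\qquad B[F](x)=\int F(T_sx)\,B(ds).
\]
Write $B^s=B(\cdot-s)$ and $\check B=B(-\,\cdot)$. Vector-valued measures are
treated by components. If $B$ is equivariant under $O(m)$, then $B[F]$ does
not depend on the frame. If $B$ has mass zero and $F$ is slow, then
$B[F]=O(\eps)$.

All measures below have finite absolute moments of every order, so we let
implied constants grow polynomially in $|s|$. A measure with unbounded
support is cut off smoothly and radially at $|s|\asymp\eps^{-1/4}$ before it
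is used in $B[F]$. The resulting errors are $O(h^N\|F\|_\infty)$ for every
$N$, and we omit them.

Call $B$ \emph{regular} if each $\partial_j(s_iB)$ is also such a measure.
Regular measures are closed under convolution. They include $\delta_0$ and
the compactly supported functions of bounded variation. If $B$ is radial and
has mass zero, the field
\[
\dv^{-1}B\,(s)=\frac{s\,B(\{|s'|\le|s|\})}{mV_m|s|^m}
\]
has divergence $B$, and differentiating it shows that it is regular. Let
$D=K-2Z\delta_0$. Define compactly supported radial functions by
\[
\nabla G=\dv^{-1}D,\qquad\nabla H=-sK,\qquad\tilde H=|s|^2K+2H .
\]
Their integrals are $1$, $2$ and $2(m+2)$. Moreover
$\nabla\tilde H=s\,(s\cdot\nabla K)$, and
\begin{equation}\label{G}
\int K(s)\,s\int_0^1\delta_{ts}\,dt\,ds=-\nabla G,
\end{equation}
since both sides are radial fields with divergence $-D$.

\begin{lemma}[Local averages]\label{calc}\hfill
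\begin{itemize}
\item[\rm(a)] If $B$ is regular and $|F(y)-F(x)|\le\theta(1+d(x,y)/h)^2$ for
all $y$, then $B[F](T_sx)=B^s[F](x)+O(\eps\theta|s|)$.
\item[\rm(b)] If $B$ and $\nabla B$ are measures and $F$ is slow and
continuous, then $B[F]$ is Lipschitz and
$R\nabla(B[F])=-(\nabla B)[F]+O(\eps^2)$ a.e.
\item[\rm(c)] For a continuous vector field $X$ with bounded divergence,
\[
\int K_R(x,y)\Big(\int_{[x,y]}X\Big)dy
=G[\dv X](x)+O(h\|X\|_\infty+h^2\|\dv X\|_\infty).
\]
\item[\rm(d)] If $F(s)$ and $\rho(s)/\eps$ are uniformly bounded and
uniformly Lipschitz along rays from the origin, then
\[
\int F\,\{K(s/(1+\rho(s)))-K(s)\}\,ds
=-\int F\rho\;(s\cdot\nabla K)(ds)+O(\eps^2).
\]
\end{itemize}
\end{lemma}

\stitle{Removable errors.} Let $\N(\theta)$ consist of the Borel functions
$\E$, depending on $h$, such that
\[
|\E|\lesssim\frac\theta h,\qquad
\Big|\int\E\zeta\Big|\lesssim
\theta\Big(\|\nabla\zeta\|_1+\frac\eps h\|\zeta\|_1\Big)
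\quad\text{for all Lipschitz }\zeta .
\]
This class is stable under multiplication by a slow function $F$: write
$F=F^h+O(\eps)$ and use the test function $F^h\zeta$. Membership can be
checked locally, with a fixed partition of unity.

\begin{lemma}[Correctors]\label{absorb}\hfill
\begin{itemize}
\item[\rm(a)] There is a linear map $S_h$ on bounded Borel functions with
$\|S_hF\|_\infty\lesssim h^2\|F\|_\infty$ and
$\Delta_RS_hF=F-G[F]+O(\eps\|F\|_\infty)$.
\item[\rm(b)] If $\E\in\N(\theta)$, there is $\psi$ with
$\|\psi\|_\infty+[\psi]\lesssim\theta\Lambda$ and
$\Delta_R\psi=\E+O(\theta\eps\Lambda/h)$.
\end{itemize}
\end{lemma}

For general kernels the error will lie in $\N(\eps)$, which leads to the
condition $\eps^2\Lambda/h\to0$. For the directed kNN kernel we gain one more
power of $\eps$.

\begin{lemma}[Main lemma]\label{key}
In case {\rm(D)}, let $f\in\mathcal D$ and $J=p^2\nabla f$. There is
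$u=f+O(h\eps)$ such that
\[
\int K_R(x,y)p(x)p(y)(u(y)-u(x))\,dy=G[\dv J](x)+\E(x)+O(h)
\]
with $\E\in\N(\eps^2)$.
\end{lemma}

\subsection{Proof of the main theorem}

Fix $f\in\mathcal D$ and let $J=q\nabla f$. Put
\[
L_hu(x)=\int Q(x,y)(u(y)-u(x))\,dy,\qquad Q(x,y)=c(x)\bar K(x,y)p(y),
\]
where $c=q/(pR^{m+2})$ in cases (G) and (D), and $c=p/h^{m+2}$ in case (S).
By \eqref{bv}, $\int|Q-q(x)K_R|\,dy\lesssim\eps/h^2$. Therefore
\begin{equation}\label{reduce}
\bar A_hu=(1+O(\eps))\frac{\gamma^2}{2q}L_hu,\qquad
L_hu=q\Delta_Ru+O(\eps[u]/h).
\end{equation}
The operator $A$ has a core spanned by countably many functions. By
Lemma~\ref{sampling}, it thus suffices to find deterministic $f_n\to f$ with
$[f_n]\lesssim1$ and $L_hf_n\to\dv J+2\mu\cdot J$ uniformly. Note that
$G[\dv J]\to\dv J$ uniformly, with error $O(\eps)$ if $\dv J\in C^\alpha$.

\stitle{Case (G).} For $y=T_sx$, define $F,\rho,\rho'$ by
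\[
F=\frac{f(y)-f(x)}{R(x)},\qquad
1+\rho=\frac{h\bar r_x(y)}{R(x)},\qquad
1+\rho'=\frac{\bar w_x(y)p(y)}{p(x)} .
\]
Then $F=\nabla f(x)\cdot s+O(\eps)$. Up to $O(\eps^2)$,
\begin{align*}
\rho&=U_n(y)-U_n(x)+R\,\dot r_x\cdot s+(\text{an even function of }s),\\
\rho'&=(g+W)(y)-(g+W)(x)+R\,\dot w_x\cdot s .
\end{align*}
By \eqref{bv} and Lemma~\ref{calc}(d),
\[
L_hf=q\Delta_Rf+\frac JR\cdot
\Big(\int s\rho'K\,ds-\int s\rho\,(s\cdot\nabla K)(ds)\Big)+O(\eps^2/h).
\]
In the first term, write $f(y)-f(x)=\int_{[x,y]}J/q$ and expand
$q(x)/q(z)=1+\log q(x)-\log q(z)+O(\eps^2)$. Lemma~\ref{calc}(c) and
\eqref{G} give
\[
q\Delta_Rf=G[\dv J]+R^{-1}J\cdot(\nabla G)[\log q]+O(\eps^2/h).
\]
The even part of $\rho$ contributes nothing, so
\begin{equation}\label{Gexp}
\begin{gathered}
L_hf=G[\dv J]+2\mu\cdot J+\E+O(\eps^2/h),\\
\E=\frac JR\cdot
\big\{(\nabla G)[\log q]-(\nabla H)[g+W]-(\nabla\tilde H)[U_n]\big\}.
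\end{gathered}
\end{equation}
Clearly $|\E|\lesssim\eps/h$. By Lemma~\ref{calc}(b),
$\E=J\cdot\nabla\Psi+O(\eps^2/h)$ a.e., where
\[
\Psi=H[g+W]+\tilde H[U_n]-G[\log q].
\]
The definition of $q$ gives $\Psi=O(\eps)$, and integration by parts shows
that $\E\in\N(\eps)$. Apply Lemma~\ref{absorb}(b) to $\E/q$ and take
$f_n=f-\psi$. By \eqref{reduce}, this removes $\E$ from \eqref{Gexp} at a
cost $O(\eps^2\Lambda/h)$. Convergence and (i) follow.

Under the hypotheses of (ii), the expression in braces is
$(\nabla(2G-H))[g]$. This is $o(h)$, because $g\in C^1$ and the measure
annihilates affine functions. Thus $\E\to0$ and $f_n=f$ suffices. Formula
\eqref{Gexp} involves $R$ only at the point $x$, so (ii) in fact needs no
continuity of $\gamma,\dot r,\dot w$.

\stitle{Case (D).} Here $Q=K_R\,p(x)p(y)$. Take $u$ and $\E$ from
Lemma~\ref{key}, apply Lemma~\ref{absorb}(b) to $\E/p^2$, and set
$f_n=u-\psi$. Then $\|f_n-f\|_\infty\lesssim\eps^2\Lambda$,
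$[f_n]\lesssim1$, and
\[
L_hf_n=G[\dv J]+O(h+\eps^3\Lambda/h).
\]
This proves convergence and (i).

\stitle{Case (S).} Let $\beta=\alpha/2$. On bounded Borel functions of mean
zero, use the complete norm
\[
\|F\|_*=h^{1-\beta}\sup|F|+\|\nabla\Delta^{-1}F\|_{C^\beta}.
\]
Let $\phi$ be the mean-zero solution of $\dv(q\nabla\phi)=F$, and set
$\mathcal TF=\phi+S_h(F/q)$. Suppose $\|F\|_*\le1$. Then
$\|\phi\|_{C^{1,\beta}}\lesssim1$ by (E1), and
$\mathcal TF=\phi+O(h^{1+\beta})$. By \eqref{reduce},
Lemma~\ref{calc}(c) with $X=q\nabla\phi$, and Lemma~\ref{absorb}(a),
\[
F':=L_h\mathcal TF-F=O(h^{\alpha-1}).
\]
Since $Q$ is symmetric, \eqref{current} and \eqref{bv} give
\begin{align*}
\int\zeta L_h\mathcal TF
&=-\frac12\iint Q\,(\mathcal TF(y)-\mathcal TF(x))(\zeta(y)-\zeta(x))\\
&=-\int\big(q\nabla\phi+O(h^\beta)\big)\cdot\nabla\zeta .
\end{align*}
So $F'$ is also the divergence of a field of size $O(h^\beta)$. Use the first
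bound in \eqref{green} at distances above $h^{1-\beta}$, and the second at
smaller distances. This yields $\|F'\|_*\lesssim h^{\beta^2}\Lambda$.
Hence $L_h\mathcal T$ tends to the identity in operator norm. As
$\|\dv J\|_*\lesssim1$, the functions
\[
f_n=\operatorname{mean}(f)+\mathcal T(L_h\mathcal T)^{-1}\dv J
\]
satisfy $L_hf_n=\dv J$, $[f_n]\lesssim1$ and $f_n\to f$. \qed

\section{Application to Particular Graph Constructions}

\subsection{The empirical kNN radius}

Let $k/n=V_mh^m$. The conditions on $h$ become $k/n\to0$ and
$k^{m+2}/(n^2\log^mn)\to\infty$. Let $\hat R(x)$ be the Euclidean distance
from a sample point to its $k$th nearest neighbor, and let $R$ be as in
\eqref{R}. For small $t$, the geodesic balls of radii $(1\pm t)R(x)$ have
masses differing from $k/n$ by at least a constant times $tk/n$. Bernstein's
inequality, applied conditionally on $x$, and a union bound give
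\[
\|\hat R/R-1\|_n=O\big(\sqrt{\log n/k}+h^2\big)=o(h)\qquad\text{a.s.}
\]

\subsection{Directed kNN graph}

The choice $r_x^{(n)}(y)=\hat R(x)/h$, $w^{(n)}=1$ falls under (D). The
unweighted graph is the case where $K_0$ is an indicator. For every positive
$p\in C^\alpha$ with $\alpha>1/3$, the limit is
\[
Af=\tfrac12\,p^{-2-2/m}\dv(p^2\nabla f),
\]
and this is false for some $p\in C^{1/3}$.

\subsection{Undirected, self-tuning and $r$-neighborhood graphs}

Let $hr_x^{(n)}(y)$ be the maximum, the minimum or the geometric mean of
$\hat R(x)$ and $\hat R(y)$, and let $w^{(n)}=1$. These choices fall under
(S). For every $\alpha>0$ the limit is
\[
Af=\tfrac12\,p^{-1}\dv(p^{1-2/m}\nabla f).
\]
A constant bandwidth also falls under (S). A directed graph with a prescribed
radius $h\gamma(x)$ falls under (G), and for it the threshold is exactly
$1/2$.

\section{Counterexamples}\label{sec:counter}

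\subsection{A periodic cell problem}

Let $\xi\in\R$, $t\in[0,1]$, and let $\sigma$ be small. Put
$P=e^{\sigma g_0(\xi)}$, and let $B_0$ be the uniform density on the unit
ball of $\R^m$. For Theorem~\ref{sharp}(a), take
\[
j=2,\qquad g_0=\cos\xi,\qquad\rho=e^{\sigma\sin\xi}.
\]
For (b), take $j=3$ and $g_0=\sin\xi+\frac12\sin2\xi$, and define the smooth
function $\rho(\xi;\sigma,t)$ implicitly by
\[
\rho^m\int B_0(s)P(\xi+t\rho s_1)\,ds=1 .
\]
In both cases, set
\[
\mathcal L\mathsf u(\xi)=\frac{P(\xi)}{(t\rho)^2}\int K(s)P(\xi+t\rho s_1)
\big(\mathsf u(\xi+t\rho s_1)-\mathsf u(\xi)\big)\,ds .
\]

\begin{lemma}\label{cell}
There are trigonometric polynomials $\chi_l(\xi;t)$ and a function $c(t)$,
all smooth in $t$, such that $\mathsf u=\xi+\sum_{l=1}^j\sigma^l\chi_l$
satisfies
\[
\mathcal L\mathsf u=\sigma^jc(t)+O(\sigma^{j+1}).
\]
Moreover $c(t)>0$ for all small $t>0$.
\end{lemma}

\begin{proof}
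Each Taylor coefficient of $\mathcal L$ in $\sigma$ maps $\xi$ and
trigonometric polynomials to trigonometric polynomials. Their degrees are
bounded independently of $t$, and their coefficients are smooth and even in
$t$. At $\sigma=0$, $\mathcal L$ multiplies $e^{iN\xi}$ by
$t^{-2}\int K(s)(\cos(Nts_1)-1)\,ds$. For $N\ne0$ this is negative, also in
the limit $t=0$. We can therefore solve recursively, and uniquely, for
mean-zero $\chi_l$ and constants $c_l(t)$ with
$\mathcal L\mathsf u=\sum_{l=1}^j\sigma^lc_l+O(\sigma^{j+1})$.

Regard $c_l$ as a form of degree $l$ in the mean-zero profiles that define
$P$ and $\rho$. It is invariant under translation, so $c_1=0$. It changes
sign under reflection, as one sees by replacing $\mathsf u(\xi)$ with
$-\mathsf u(-\xi)$. In case (b) the only profile is $g_0$. Translation
invariance makes $c_2$ a combination of the squared moduli of its Fourier
coefficients. These are unchanged by reflection, so $c_2=0$.

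It remains to find the sign of $c=c_j$. With $\kappa_4=\int Ks_1^4\,ds>0$,
\[
\mathcal L\mathsf u=(P^2\mathsf u')'+\frac{\kappa_4}{24}t^2\rho^2P
\big((P\mathsf u)''''-\mathsf uP''''\big)+O(t^4).
\]
We work modulo $\sigma^{j+1}$. At $t=0$, the quantity $P^2\mathsf u'$ is a
constant $C=1+O(\sigma)$. Then $P$ and $P\mathsf u$ solve $y''=Vy$ with
$V=P''/P$, and their Wronskian is $C$. It follows that
$P((P\mathsf u)''''-\mathsf uP'''')=2CV'$. Averaging over a period gives
\[
\sum_l\sigma^lc_l=\frac{\kappa_4C}{12}\,t^2
\big\langle\rho^2|_{t=0}\,V'\big\rangle+O(t^4),
\qquad V=\sigma g_0''+\sigma^2(g_0')^2 .
\]
In case (a) the average is
$2\sigma^2\langle g_0'''\sin\xi\rangle+O(\sigma^3)=\sigma^2+O(\sigma^3)$.
In case (b) we have $\rho^2|_{t=0}=P^{-2/m}$. Two integrations by parts turn
the average into
\[
\frac{2(m+1)}{m^2}\,\sigma^3\big\langle P^{-2/m}(g_0')^3\big\rangle
=\frac{3(m+1)}{2m^2}\,\sigma^3+O(\sigma^4).
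\]
In both cases the coefficient of $t^2$ in $c$ is positive.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

Let $\alpha=1/j$ and fix a small $t_0>0$. Choose a subsequence $n_i$, and
numbers $\ell_i$ with integer reciprocals, such that
\[
h_{n_i}/\ell_i\to t_0,\qquad\ell_{i+1}\le\ell_i^{10},\qquad
\textstyle\sum_i\ell_i^\alpha\le1 .
\]
In this proof $x_1,y_1$ denote first coordinates on the torus. Set
\[
\log p={\rm const}+\sum_i\ell_i^\alpha g_0(x_1/\ell_i).
\]
In case (a) let $\log\gamma=\sum_i\ell_i^\alpha\sin(x_1/\ell_i)$, and in case
(b) let $\gamma=p^{-1/m}$. These lacunary series belong to $C^\alpha$. The
bounds on $\gamma$ do not depend on $t_0$, so we may assume $t_0\gamma<1$ and
$c(t_0\gamma)>0$ everywhere. Let $L_h$ have kernel $K_R\,p(x)p(y)$, with
$R=h\gamma$ in case (a) and $R$ from \eqref{R} in case (b). The first formula
in \eqref{reduce} and Lemma~\ref{sampling} still apply.

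Fix $i$, and write $h=h_{n_i}$, $\ell=\ell_i$, $\sigma=\ell^\alpha$ and
$\Gamma=\ell^{-1/10}$. Form $p_-,\gamma_-$ from the terms with index less
than $i$, keeping the constant. Their first two derivatives are $O(\Gamma)$
and $O(\Gamma^2)$. The terms with index greater than $i$ sum to $o(h)$. With
$t(x)=h\gamma_-(x)/\ell$, we have
\[
R(x)=\ell\,t(x)\,\rho(x_1/\ell;\sigma,t(x))\,(1+o(h)).
\]
Indeed, in case (b), freezing $p_-$ at $x$ in \eqref{R} has relative cost
$O(h\sigma\Gamma+h^2\Gamma^2)=o(h)$, by the symmetry of the ball.

On the real line define
\[
u_-(x_1)=\int_0^{x_1}p_-^{-2},\qquad
u_i=u_-+\ell\,p_-^{-2}\sum_{l=1}^j\sigma^l\chi_l(x_1/\ell;t(x)).
\]
Since $(p_-^2u_-')'=0$, the quadratic Taylor term of
$p_-(y)(u_-(y)-u_-(x))$ vanishes. For $d(x,y)\lesssim h$, and with
$\mathsf u$ taken at $t=t(x)$, it follows that
\[
p_-(y)(u_i(y)-u_i(x))
=\frac{\ell\,\{\mathsf u(y_1/\ell)-\mathsf u(x_1/\ell)\}}{p_-(x)}
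+O(h^3\Gamma^2+h^2\sigma\Gamma).
\]
The error is $o(h^2)$. Relative errors $o(h)$ in $p$ and $R$ change $L_hu_i$
by $o(1)$, because $[u_i]\lesssim1$. As $\sigma^j=\ell$, Lemma~\ref{cell}
gives
\[
L_hu_i=\ell^{-1}\mathcal L\mathsf u+o(1)\to c(t_0\gamma)
\qquad\text{uniformly.}
\]
Also $u_i(y)-u_i(x)=p(x)^{-2}(y_1-x_1)+o(h)$.

Let $u=\int_0^{x_1}p^{-2}$, and let $\Pi_i\to\Pi$ be the increments of $u_i$
and $u$ over one period. Put $f_{n_i}=\sin(2\pi u_i/\Pi_i)$ and $f=\Phi(u)$,
where $\Phi(u)=\sin(2\pi u/\Pi)$. Then $f\in\mathcal D$ and $f_{n_i}\to f$.
Taylor's formula gives
\[
L_hf_{n_i}\to p^{-2}\Phi''(u)+c(t_0\gamma)\Phi'(u)
=\dv(p^2\nabla f)+c(t_0\gamma)p^2\partial_1f .
\]
Hence $A_{n_i}f_{n_i}\to Af+\mu_*\partial_1f$ almost surely, with
$\mu_*=\frac12\gamma^2c(t_0\gamma)$. For $F=f-Af-\mu_*\partial_1f$, we obtain
$(1-A_{n_i})^{-1}F\to f\ne(1-A)^{-1}F$. The sample becomes dense, so
$A_n\rightsquigarrow A$ fails. \qed

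\section{Remarks and Discussion}

\subsection{The need for correctors}

In case (D), formula \eqref{Gexp} holds for every $\alpha$, and gives
\[
L_hf=R^{-1}J\cdot(\nabla(2G-H))[g]+O(1+\eps^2/h).
\]
We have $2G\ne H$, since $\Delta G$ has an atom at the origin and $\Delta H$
does not. The Fourier transform of $2G-H$ is radial and analytic, so it is
nonzero at small nonzero frequencies. For any $\alpha<1$ and a sufficiently
lacunary density of the type in Section~\ref{sec:counter}, the first term
therefore has maximum of order $h^{\alpha-1}$ along a subsequence, whenever
$\partial_1f\not\equiv0$. Thus one cannot take $f_n=f$ throughout any of these
H\"older classes.

\subsection{Scope}

We have kept the bandwidth condition of \cite{THJ}, and we treat only closed
manifolds. In case (S), the contribution relative to the variational theory
is convergence in the maximum norm. Other non-symmetric rules, such as the
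reversed kNN graph with $hr_x^{(n)}(y)=\hat R(y)$, are covered by (G) for
$\alpha>1/2$. We have not determined their individual thresholds.

\section{Conclusions}

The diffusion limit of a graph Laplacian does not require a differentiable
density, but for directed graphs it does require a definite amount of
regularity. Oscillations of size $h^\alpha$ at the scale of an edge can
produce a net drift of order $h^{2\alpha-1}$. When the radius is chosen by
the kNN rule, reflection symmetry cancels this term and leaves one of order
$h^{3\alpha-1}$. Symmetrizing the graph removes the obstruction for every
$\alpha>0$.

\begin{thebibliography}{99}\small
\bibitem{BN} M. Belkin and P. Niyogi. Towards a theoretical foundation for
Laplacian-based manifold methods. \emph{COLT}, 2005.
\bibitem{Bu} M. B\"uttiker. Transport as a consequence of state-dependent
diffusion. \emph{Z. Phys. B} 68, 1987.
\bibitem{CGT} J. Calder and N. Garc\'ia Trillos. Improved spectral
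convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN
graphs. \emph{Appl. Comput. Harmon. Anal.} 60, 2022.
\bibitem{CTW} X. Cheng, Y. Tan and N. Wu. Improved convergence rate of kNN
graph Laplacians: differentiable self-tuned affinity. arXiv:2410.23212.
\bibitem{CL} R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput.
Harmon. Anal.} 21, 2006.
\bibitem{CET} P. Constantin, W. E and E. Titi. Onsager's conjecture on the
energy conservation for solutions of Euler's equation. \emph{Comm. Math.
Phys.} 165, 1994.
\bibitem{DD} F. Delarue and R. Diel. Rough paths and 1d SDE with a time
dependent distributional drift: application to polymers. \emph{Probab. Theory
Related Fields} 165, 2016.
\bibitem{EK} S. Ethier and T. Kurtz. \emph{Markov Processes: Characterization
and Convergence}. Wiley, 1986.
\bibitem{FIR} F. Flandoli, E. Issoglio and F. Russo. Multidimensional
stochastic differential equations with distributional drift. \emph{Trans.
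Amer. Math. Soc.} 369, 2017.
\bibitem{GT} N. Garc\'ia Trillos. Variational limits of $k$-NN graph-based
functionals on data clouds. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{GTS} N. Garc\'ia Trillos and D. Slep\v cev. A variational approach
to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.}
45, 2018.
\bibitem{GiT} D. Gilbarg and N. Trudinger. \emph{Elliptic Partial
Differential Equations of Second Order}. Springer, 2001.
\bibitem{GNT} H. Gu\'erin, D.-T. Nguyen and V. C. Tran. Strong uniform
convergence of Laplacians of random geometric and directed kNN graphs on
compact manifolds. arXiv:2212.10287.
\bibitem{HSJ} T. Hashimoto, Y. Sun and T. Jaakkola. Metric recovery from
directed unweighted graphs. \emph{AISTATS}, 2015.
\bibitem{HAL} M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians
and their convergence on random neighborhood graphs. \emph{J. Mach. Learn.
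Res.} 8, 2007.
\bibitem{PSV} G. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale
approach to some limit theorems. \emph{Duke Turbulence Conference}, 1977.
\bibitem{THJ} D. Ting, L. Huang and M. Jordan. An analysis of the convergence
of graph Laplacians. \emph{ICML}, 2010; arXiv:1101.5435.
\bibitem{YCO} A. Yuan, J. Calder and B. Osting. A continuum limit for the
PageRank algorithm. arXiv:2001.08973.
\end{thebibliography}

\section{Appendix}

\subsection{Sampling: proof of Lemma \ref{sampling}}

Let $\tau=d(x,y)/(h\bar r_x(y))$ and $\theta=C(\eta_n+h)h$. Let $\mathsf V$
be the Stieltjes measure of the variation function of $K_0$. At sample points
within distance $Lh$, eventually almost surely,
\[
|K_n-\bar K|\lesssim\theta+\mathsf V([\tau-\theta,\tau+\theta]).
\]
This envelope is deterministic and bounded. Along each geodesic from $x$,
$\tau$ has slope comparable to $1/h$. So the integral of the envelope over
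$d\le Lh$ is $O(\theta h^m)$.

Condition on $x=x_i$. The envelope, $\bar K$, and
$\bar K\,(u_n(y)-u_n(x))/h$ are bounded and supported on a set of probability
$O(h^m)$. By Bernstein's inequality, their sums over the sample are within
$C\sqrt{nh^m\log n}$ of their means, except with probability $O(n^{-4})$.
Take a union bound over $i$ and apply the Borel--Cantelli lemma. After
division by $nh^m$, the sums of $K_n$ and of $K_n\,(u_n(y)-u_n(x))/h$ differ
from their population versions by $O(\theta+\sqrt{\log n/(nh^m)})$. The first
is bounded below, and $A_nu_n$ is $Z/h$ times the ratio of the second to the
first. \qed

\subsection{Local averages: proof of Lemma \ref{calc}}

(a) Consider the map sending $(v,v')$ to the normal coordinates at $x$ of
$\exp_yv'$, where $y=\exp_xv$. It is smooth, and equals $v+v'$ if either
argument is zero. Together with \eqref{Rlip}, this gives
$T_{s'}T_sx=T_{s+\Phi(s')}x$, where
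\begin{equation}\label{Phi}
|\Phi(s')-s'|\le a|s'|,\qquad|D\Phi-I|\le a,\qquad a\lesssim\eps|s| .
\end{equation}
The map $\Phi$ fixes the origin, and away from the origin $B$ is a function
of locally bounded variation. Interpolate linearly between $\Phi$ and the
identity, and sum over dyadic annuli. This bounds the total variations of
$B\circ\Phi-B$ and $\Phi_*B-B$ away from the origin by
\[
Ca\int_{s'\ne0}(|B|+|s'||\nabla B|)\lesssim a .
\]
The same holds with polynomial weights. The measure $\Phi_*B-B$ has mass
zero, so integrating $F(T_{s+s'}x)-F(x)$ against it proves (a).

(b) By (a), $B[F](T_sx)-B[F](x)=(B^s-B)[F](x)+O(\eps^2|s|)$. The first term
on the right is $O(\eps|s|)$, and its derivative at $s=0$ is
$-(\nabla B)[F](x)$.

(c) Work in normal coordinates at $x$, and multiply $X$ by the volume
density. The resulting field $\tilde X=(1+O(h^2))X$ has Euclidean divergence
$(1+O(h^2))\dv X$. By Gauss' lemma and \eqref{G}, the left side equals
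\[
-R^{-1}\int\nabla G(s)\cdot\tilde X(Rs)\,ds+O(h\|X\|_\infty).
\]
Now integrate by parts.

(d) Suppose $K$ is the indicator of $\{|s|\le z\}$. On the ray with direction
$e$, the perturbed support is an interval ending at
$z(1+\rho(ze))+O(\eps^2)$. Also $-s\cdot\nabla K$ is $z$ times surface
measure on the sphere of radius $z$. This gives the formula for indicators.
A general $K$ is, almost everywhere, a finite signed mixture of them. \qed

\subsection{Correctors: proof of Lemma \ref{absorb}}

We first construct a regular radial measure $\nu$ with
\begin{equation}\label{nu}
D*\nu=\delta_0-G .
\end{equation}
The Fourier transforms $\hat G$ and $\hat D=-|\xi|^2\hat G$ are radial and
analytic. We have $\hat G(0)=1$, $\hat D<0$ away from the origin, and
$\hat D\to-2Z$ at infinity. Hence $\hat\nu=(1-\hat G)/\hat D$ is smooth, with
bounded derivatives of all orders. Iterate the identity
$2Z\nu=G-\delta_0+K*\nu$ a total of $m+2$ times. This writes $\nu$ as a sum
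of regular measures and $(K/2Z)^{*(m+2)}*\nu$. Since $K$ has bounded
variation and compact support, every derivative of the Fourier transform of
the last term is $O(|\xi|^{-m-2})$. That term is therefore a $C^1$ function
which decays rapidly, together with its gradient. So $\nu$ is regular.

(a) Set $S_hF=R^2\nu[F]$. By \eqref{Rlip} and Lemma~\ref{calc}(a),
\[
\Delta_RS_hF=(D*\nu)[F]+O(\eps\|F\|_\infty),
\]
and \eqref{nu} gives the claim.

(b) Apply the Hahn--Banach theorem on the subspace
$\{(\nabla\zeta,\zeta)\}$ of $L^1\times L^1$. It gives
$\E=F+O(\theta\eps/h)$, where $F=\dv M$ and $|M|\lesssim\theta$. In
particular $|F|\lesssim\theta/h$. Let $\phi$ be the mean-zero solution of
$\Delta\phi=F$. By \eqref{green}, $|\nabla\phi|\lesssim\theta\Lambda$, and
Lemma~\ref{calc}(c) gives $\Delta_R\phi=G[F]+O(h\theta\Lambda)$. Take
$\psi=\phi+S_hF$. \qed

\subsection{Reflection of quadratic terms}

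\begin{lemma}\label{reflect}
Let $S$ be a measure and $B$ a compactly supported function of bounded
variation, both of mass zero. Then, locally in the domain of a frame,
\[
h^{-1}\big(S[g]B[g]-\check S[g]\check B[g]\big)\in\N(\eps^2).
\]
\end{lemma}

\begin{proof}
Write $F_1\equiv F_2$ if $(F_1-F_2)/h\in\N(\eps^2)$. By \eqref{Rlip}, $T_s$
is bi-Lipschitz with Jacobian $1+O(\eps)$, and
$\|\zeta\circ T_s-\zeta\|_1\lesssim h\|\nabla\zeta\|_1$. A change of
variables therefore gives $F\circ T_s\equiv F$ whenever $F=O(\eps^2)$. Define
\[
\mathcal Q_C(z)=\int C(s)(g(T_sz)-g(z))^2\,ds .
\]
Since both masses vanish,
\begin{align*}
S[g](x)B[g](x)&=-\frac12\iint(g(T_{s'}x)-g(T_sx))^2B(s')\,ds'\,S(ds)\\
&=-\frac12\int\mathcal Q_{B^{-s}}(T_sx)\,S(ds)+O(\eps^3).
\end{align*}
The second step is Lemma~\ref{calc}(a), for the regular kernel $B^{-s}$ and
the function $(g-g(T_sx))^2$. Thus $S[g]B[g]\equiv-\frac12\mathcal Q_C$,
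where $C=\check S*B$ has bounded variation. In the same way,
$\check S[g]\check B[g]\equiv-\frac12\mathcal Q_{\check C}$.

It remains to prove $\mathcal Q_C\equiv\mathcal Q_{\check C}$. View
$\int\zeta\mathcal Q_C$ as an integral over pairs $(z,y)$ with $y=T_sz$.
Replacing $\zeta(z)$ by $\zeta(y)$ costs $O(\eps^2h\|\nabla\zeta\|_1)$.
Now exchange $z$ and $y$, which leaves $(g(y)-g(z))^2$ unchanged. We have
$z=T_{-\Phi(s)}y$, where $\Phi(s)=s+O(\eps|s|^2)$ and
$D\Phi=I+O(\eps|s|)$. By the estimate following \eqref{Phi}, the exchanged
kernel differs from $\check C$ by $O(\eps)$ in weighted $L^1$. This costs
$O(\eps^3\|\zeta\|_1)$.
\end{proof}

\subsection{Main lemma: proof of Lemma \ref{key}}

\stitle{Step 1: the first corrector.} Define
\[
\lambda=\dv^{-1}(H-2G)+\nu*\nabla(H-2G),\qquad
u=f+R\,\nabla f\cdot\lambda[g].
\]
The vector kernel $\lambda$ is regular and equivariant. It is therefore odd,
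so $u=f+O(h\eps)$. From $D=\Delta G$ and \eqref{nu} we get
$D*\lambda=\nabla(H-2G)$. By \eqref{G}, the measures
\[
E_s=s\Big(\delta_0+\delta_s-2\int_0^1\delta_{ts}\,dt\Big)+\lambda^s-\lambda
\]
then satisfy
\begin{equation}\label{E}
\int K(s)E_s\,ds=0,\qquad E_s^{-s}=-E_{-s}.
\end{equation}
Consider the antisymmetric function
\[
e(x,y)=p(x)p(y)(u(y)-u(x))-\int_{[x,y]}J .
\]
By Lemma~\ref{calc}(c), it suffices to show that
$\E(x)=\int K_R(x,y)e(x,y)\,dy$ belongs to $\N(\eps^2)$.

The part of $e$ not involving $\lambda$ is
$\int_{[x,y]}(p(x)p(y)/p^2-1)J$. Linearize this in $g$, and apply
Lemma~\ref{calc}(a) to $\lambda[g]$. For $x=T_{-ts}z$ and $y=T_{(1-t)s}z$,
with $0\le t\le1$, we obtain
\begin{equation}\label{lin}
e(x,y)=R(z)\,J(z)\cdot E_s^{-ts}[g](z)+O(h\eps^2).
\end{equation}
Taking $t=0$ and using \eqref{E} gives $|\E|\lesssim\eps^2/h$.

For the weak bound, let $a(x,y)=K_R(x,y)-K_R(y,x)$. Antisymmetry of $e$ gives
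$\int\E\zeta=I_1+I_2$, where
\[
I_1=-\frac12\iint K_R(x,y)\,e\,(\zeta(y)-\zeta(x)),\qquad
I_2=\frac12\iint a\,e\,\zeta(y).
\]

\stitle{Step 2: the leading current is divergence free.} By \eqref{current},
\eqref{bv} and \eqref{lin}, we have $I_1=-\int M\cdot\nabla\zeta$ with
\[
M=\Sigma[g]J+O(\eps^2),\qquad
\Sigma=\frac12\int K(s)\int_0^1s\,(E_s^{-ts})^T\,dt\,ds .
\]
The matrix-valued measure $\Sigma$ is equivariant and has mass zero. By
\eqref{E},
\[
\sum_i\partial_i\Sigma_{ij}=\frac12\int K(s)\,(E_s^{-s}-E_s)_j\,ds=0 .
\]
If $m=1$, this forces $\Sigma=0$. If $m\ge2$, this identity and equivariance
give
\[
\hat\Sigma(\xi)=\frac{\operatorname{tr}\hat\Sigma(\xi)}{m-1}
\Big(I-\frac{\xi\xi^T}{|\xi|^2}\Big).
\]
Hence $\Sigma=(\dv\Theta)I-\nabla\Theta$, where
$\Theta=\dv^{-1}(\operatorname{tr}\Sigma)/(m-1)$. In particular
$\nabla\Theta$ is a symmetric matrix of measures. Since $\Theta$ is odd, the
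vector field $Y=\Theta[g]$ is $O(\eps)$. Lemma~\ref{calc}(b) gives
$|\nabla Y|\lesssim\eps/h$ and
\[
M=R\,(\nabla_JY-J\dv Y)+O(\eps^2)\qquad\text{a.e.}
\]
Here the derivatives of the frame contribute only $O(h\eps)$. Mollify $RJ$ at
scale $h$ to obtain a field $X=RJ+O(h\eps)$ with $|\nabla X|\lesssim\eps$.
Then, up to $O(\eps^2)$, $M$ equals
\[
\nabla_XY+Y\dv X-\nabla_YX-X\dv Y=\dv(Y\otimes X-X\otimes Y).
\]
The divergence of an antisymmetric tensor is divergence free. In every
dimension, therefore,
\[
|I_1|\lesssim\eps^2\|\nabla\zeta\|_1 .
\]

\stitle{Step 3: the quadratic term is odd.} Define
\[
S_s=s\Big(\delta_0-\int_0^1\delta_{ts}\,dt\Big)-\lambda,\qquad
e'(x,T_sx)=R(x)\,J(x)\cdot S_s[g](x).
\]
The linearization in Step 1 also gives
\[
e(x,y)=e'(x,y)-e'(y,x)+O(h\eps^2).
\]
The function $e'$ is $O(h\eps)$. It is Lipschitz along rays in $s$ with
constant $O(h\eps)$, because along a ray it is a constant plus a multiple of
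the primitive of $g(x)-g$. By \eqref{bv}, $\int|a|\,dy\lesssim\eps/h^2$.
By \eqref{current} and \eqref{bv},
\[
\iint|a|\,|\zeta(y)-\zeta(x)|\lesssim(\eps/h)\|\nabla\zeta\|_1 .
\]
Since $a$ is antisymmetric, it follows that
\[
I_2=\int\zeta\,\E'
+O\Big(\eps^2\|\nabla\zeta\|_1+\frac{\eps^3}h\|\zeta\|_1\Big),\qquad
\E'(x)=\int a(x,y)e'(x,y)\,dy .
\]

Let $\rho(s)=R(T_sx)/R(x)-1$. For $y=T_sx$,
\[
R(x)^{m+2}a(x,y)=K(s)-(1+\rho)^{-m-2}K(s/(1+\rho)).
\]
By \eqref{Rlip}, Lemma~\ref{calc}(d) applies with $F=e'/(h\eps)$. It gives
\[
\E'=\frac JR\cdot\int S_s[g]\,\rho(s)\,\dot K(ds)+O(\eps^3/h),\qquad
\dot K=(m+2)K+s\cdot\nabla K .
\]
The measure $\dot K$ is finite, even and compactly supported.

We now use the kNN rule. Equation \eqref{R} reads
$R^mB_0[p]=h^m(1+O(h^2))$, where $B_0$ is the uniform density on the unit
ball. Thus $m\log(R/h)=-B_0[g]+O(\eps^2)$, and Lemma~\ref{calc}(a) yields
\[
\rho(s)=C_s[g](x)+O(\eps^2),\qquad C_s=\frac1m(B_0-B_0^s).
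\]
Both $S_s$ and $C_s$ have mass zero. Since $\lambda$ is odd and $B_0$ is
even, $S_{-s}=-\check S_s$ and $C_{-s}=\check C_s$. Pairing $s$ with $-s$, we
obtain
\[
\E'=\frac J{2R}\cdot\int
\big(S_s[g]\,C_s[g]-\check S_s[g]\,\check C_s[g]\big)\,\dot K(ds)
+O(\eps^3/h).
\]
Lemma~\ref{reflect} applies uniformly for $s$ in the support of $\dot K$, and
the components of $hJ/R$ are slow. Hence $\E'\in\N(\eps^2)$. Together with
Steps 1 and 2, this proves $\E\in\N(\eps^2)$. \qed

\end{document}
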